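\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\iu}{\mathrm i}
\newcommand{\id}{\mathbf 1}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\spec}{\mathrm{spec}^{\downarrow}}
\newcommand{\derv}{\mathsf{derv}}
\newcommand{\reach}{\mathsf{reach}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\res}{res}

\title{Short Proofs of the Equivalence, Stabilizability, and Coolability Theorems for Markovian Quantum Systems\\ with Fast Unitary Control}
\author{Claude}
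\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Equivalence Theorem of Malvetti, vom Ende, Dirr, and Schulte-Herbr\"uggen relates a finite-dimensional Lindblad system, with unbounded Hamiltonian controls generating $\mathfrak{su}(n)$, to a control system for the eigenvalues of its state. We give a short proof which never divides by an eigenvalue gap. One direction follows from Ky Fan's maximum principle. For the other, we rotate the phases of the eigenvectors rapidly and apply the Riemann--Lebesgue lemma. A lifted trajectory can be approximated uniformly if and only if it is continuous, a condition omitted from the original statement. Discontinuous lifts are approximated outside a set of times of small measure, and uniformly up to unitary conjugation. We also give short proofs of the same authors' characterizations of stabilizable and of asymptotically coolable systems.
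\end{abstract}

\section{Introduction}

A Hamiltonian moves the eigenvectors of a density matrix, whereas only dissipation can move its eigenvalues. If the Hamiltonian controls are arbitrarily fast, one may therefore treat the eigenbasis as the input and the spectrum as the state. This point of view appears in~\cite{STK04,RBR16,SAZ18}. Malvetti, vom Ende, Dirr, and Schulte-Herbr\"uggen~\cite{MEDS} justify it through their \emph{Equivalence Theorem}, the central result of their paper. Its two halves say that trajectories of the full system \emph{project} to trajectories of the reduced system, and that the latter \emph{lift} approximately to the former. They go on to characterize the systems that are stabilizable and those that are coolable.

The difficulty in the existing arguments comes from colliding eigenvalues. Rooney, Bloch, and Rangan~\cite{RBR16} lift a trajectory by cancelling the off-diagonal part of the dissipation with a compensating Hamiltonian. Its entries have denominators $\lambda_i-\lambda_j$, so they impose a condition at collisions. The only proof known to us that allows arbitrary collisions and measurable controls is the one in~\cite{MDES}, on which~\cite{MEDS} relies and to which later work such as~\cite{Mal24} refers. There the projection rests on a theorem about differentiable diagonalization from~\cite{Diag}. The lift is first constructed for real analytic data and distinct initial eigenvalues. In that case there are finitely many collision times, near which the compensating Hamiltonian is cut off. The extra hypotheses are then removed by approximation.

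Our main observation is that no compensation is needed. Multiplying the eigenvectors by phases changes neither the state nor the reduced vector field. If these phases rotate quickly, at different speeds, then the off-diagonal part of the dissipation averages to zero. The speeds are ours to choose and have nothing to do with the eigenvalues. Hence collisions are harmless, and measurable controls can be treated directly. The projection is simpler still: it follows because a non-negative function has derivative zero at every interior zero where it is differentiable.

The individual tools are classical. Differentiating a maximum at a fixed maximizer is the envelope argument of Danskin~\cite{Dan66}; for sums of eigenvalues see~\cite{OW93,HY95}. Averaging by a strong Hamiltonian is the mechanism of the rotating-wave approximation and of quantum Zeno limits, and bounding the error by an integral in the moving frame is standard there~\cite{BFNPY19,BFGY22,BFGY26}. Passing to the frame of the fast controls and realizing jumps by short pulses is done in~\cite{KBG01}; see also~\cite[Cor.~III.3]{RBR16}. Our contribution is to combine these tools into a short, complete proof. We work in the setting of~\cite{MEDS} and make no claim about the other symmetric Lie algebras and nonlinear drifts covered by~\cite{MDES}.

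\section*{Outline and Main Results}

Section~\ref{sec:tools} defines the two control systems and states the Equivalence Theorem (Thm.~\ref{thm:equiv}), which is proved in Section~\ref{sec:proof}. The uniform estimate printed in~\cite[Thm.~2.4]{MEDS} can only hold for a continuous lifted path (Remark~\ref{rmk:continuity}). We prove it for every such path, and we prove a substitute for all other paths.

Sections~\ref{sec:stab} and~\ref{sec:cool} treat stabilizability (Thm.~\ref{thm:stab}) and asymptotic coolability (Thm.~\ref{thm:cool}). These are Theorems~3.8 and~4.7 of~\cite{MEDS}, with unchanged hypotheses and conclusions. Table~\ref{tab} compares the old and new arguments. None of our proofs uses a result of~\cite{MEDS,MDES,Diag}. The results of~\cite{MEDS} on general faces, accessibility, controllability, and unital systems are not revisited. Numbered citations refer to arXiv versions where these exist.

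\section{Tools and Methods}\label{sec:tools}

\subsection{Full and Reduced Control Systems}

We keep the notation of~\cite{MEDS}. Let $2\le n<\infty$. A \emph{state} is a positive semi-definite $n\times n$ matrix of trace one, and $\spec(\rho)$ lists its eigenvalues in non-increasing order. We write $\ad_H(\rho)=[H,\rho]$ and $\Ad_U(\rho)=U\rho U^*$. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors, the Frobenius norm of matrices, and the induced norm of linear maps on matrices. The supremum over time is $\|\cdot\|_\infty$.

Fix a Kossakowski--Lindblad generator $-L$, that is,
\[
L=\iu\,\ad_{H_0}+\sum_{k=1}^r\Gamma_{V_k},\qquad
\Gamma_V(\rho)=\tfrac12(V^*V\rho+\rho V^*V)-V\rho V^*,
\]
with $H_0$ Hermitian and arbitrary \emph{Lindblad terms} $V_k\in\C^{n\times n}$. The flow of such a generator preserves states~\cite{GKS76,Lin76}. The \emph{full control system} is
\begin{equation}\label{eq:B}\tag{\textsf B}
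\dot\rho(t)=-\Big(\iu\sum_{j=1}^m u_j(t)\,\ad_{H_j}+L\Big)(\rho(t)).
\end{equation}
The controls $u_j$ are real and locally integrable. The $H_j$ are Hermitian, and the Lie algebra generated by $\iu H_1,\dots,\iu H_m$ is assumed to contain $\mathfrak{su}(n)$. Subtracting scalars from the $H_j$ affects neither~\eqref{eq:B} nor any commutator, so we take them traceless.

Let $\Delta^{n-1}\subset\R^n$ be the simplex of probability vectors, with vertices $e_1,\dots,e_n$. For $U\in\SU(n)$ put
\[
L^U=\Ad_U^{-1}\circ L\circ\Ad_U ,
\]
and let $L_U\lambda\in\R^n$ be the diagonal of the matrix $L^U(\diag\lambda)$. The \emph{reduced control system} on $\Delta^{n-1}$ is
\begin{equation}\label{eq:R}\tag{\textsf R}
\dot\lambda(t)=-L_{U(t)}\lambda(t),
\end{equation}
where the control $U$ is a measurable function into $\SU(n)$. Its relaxation is
\begin{equation}\label{eq:C}\tag{\textsf C}
\dot\lambda(t)\in\conv\derv(\lambda(t)),\qquad \derv(\lambda)=\{-L_U\lambda:U\in\SU(n)\}.
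\end{equation}
Solutions are absolutely continuous and satisfy the equation or inclusion almost everywhere. The set of points reached from $\lambda$ in finite time is denoted $\reach(\lambda)$.

If $w_1,\dots,w_n$ are the columns of $U$, then the definition of $L$ gives
\begin{equation}\label{eq:rates}
(-L_U\lambda)_i=\sum_{j=1}^n\big(J_{ij}(U)\lambda_j-J_{ji}(U)\lambda_i\big),
\qquad J_{ij}(U)=\sum_{k=1}^r|\langle w_i|V_k|w_j\rangle|^2 .
\end{equation}
The phases of the $w_i$ do not matter here, so every ordered orthonormal basis defines a control value. Note also that $L_U$ depends only on $L$ and $U$, and not on the choice of Lindblad terms.

\subsection{The Equivalence Theorem}

\begin{theorem}[Equivalence Theorem]\label{thm:equiv}
Let $T>0$.
\begin{enumerate}[(i)]
\item\label{it:proj} If a path of states $\rho$ solves~\eqref{eq:B} on $[0,T]$, then $\spec(\rho)$ solves~\eqref{eq:R}. The same holds with any integrable Hermitian $H(t)$ in place of $\sum_j u_j(t)H_j$.
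\end{enumerate}
Conversely, let $\lambda$ solve~\eqref{eq:R} on $[0,T]$ with measurable control $U$, and put $p=\Ad_U(\diag\lambda)$. For every $\varepsilon>0$ there is a solution $\rho_\varepsilon$ of~\eqref{eq:B}, with piecewise constant controls and $\rho_\varepsilon(0)=p(0)$, which has the following properties.
\begin{enumerate}[(i),start=2]
\item\label{it:cont} If $p$ is continuous, then $\|p-\rho_\varepsilon\|_\infty\le\varepsilon$.
\item\label{it:meas} Whether or not $p$ is continuous, $\rho_\varepsilon(t)$ is within $\varepsilon$ of the unitary orbit of $p(t)$ for every $t\in[0,T]$. Moreover, $\|p(t)-\rho_\varepsilon(t)\|\le\varepsilon$ for all $t\in[0,T]$ outside a subset of $(0,T)$ of measure at most $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:continuity}
In~\cite[Thm.~2.4]{MEDS} the estimate in~\ref{it:cont} is stated without assuming that $p$ is continuous. The assumption is necessary, since a uniform limit of continuous paths is continuous. It is not automatic: for $n=2$, $L=0$, and $\lambda\equiv e_1$, a control which jumps from $\id$ to $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ makes $p$ jump between orthogonal pure states. Thus~\ref{it:cont} gives the printed conclusion in every case in which it is true.\footnote{This remains so if $\|\cdot\|_\infty$ is read as an essential supremum. An approximable $p$ then agrees almost everywhere with a continuous path. By continuity of eigenvalues, that path lies on the orbit of $\diag\lambda(t)$ for all $t$. Changing $U$ on a null set therefore reduces this reading to~\ref{it:cont}.} The control $U$ itself need not be continuous.
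\end{remark}

\begin{remark}
The values $U(0)$ and $U(T)$ can be changed without affecting $\lambda$. By~\ref{it:meas}, every state on the orbit of $\diag\lambda(0)$ can therefore be steered in time $T$ arbitrarily close to every state on the orbit of $\diag\lambda(T)$. So applications to reachable sets need no continuity assumption.
\end{remark}

Apart from elementary real analysis, the proof uses two textbook results.
\begin{itemize}
\item \emph{Ky Fan's principle}~\cite{Fan49}. The sum of the $d$ largest eigenvalues of a Hermitian matrix $A$ is the maximum of $\tr(PA)$ over all orthogonal projections $P$ of rank $d$.
\item \emph{The Chow--Rashevskii theorem}~\cite[Ch.~5]{AS04}. Suppose that a family of smooth vector fields and their iterated brackets span every tangent space of a connected manifold. Then any two points are joined by finitely many integral curves of the family, each run forwards or backwards.
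\end{itemize}
The second result is only applied to the noiseless system on $\SU(n)$, where it turns the Lie algebra hypothesis into the ability to steer.

\section{Proof of the Equivalence Theorem}\label{sec:proof}

\subsection{Projection}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}~\ref{it:proj}]
Let $\lambda=\spec(\rho)$. By Ky Fan's principle each sum $\lambda_1+\dots+\lambda_d$ is a Lipschitz function of $\rho$, so $\lambda$ is absolutely continuous. Hence at almost every $t_0\in(0,T)$ the path $\lambda$ is differentiable and $\rho$ satisfies its equation. Fix such a $t_0$ and \emph{any} $U\in\SU(n)$ with $\rho(t_0)=\Ad_U(\diag\lambda(t_0))$. Let $P$ project onto the span of the first $d$ columns of $U$. The function
\[
t\mapsto\lambda_1(t)+\dots+\lambda_d(t)-\tr(P\rho(t))
\]
is non-negative and vanishes at $t_0$, so its derivative at $t_0$ is zero. Since $P$ commutes with $\rho(t_0)$, we have $\tr(P[H,\rho(t_0)])=0$ for every $H$. Thus, at $t_0$,
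\[
\sum_{i=1}^d\dot\lambda_i=\tr(P\dot\rho)=-\tr(PL(\rho))=-\sum_{i=1}^d(L_U\lambda)_i .
\]
This holds for $d=1,\dots,n$, and so $\dot\lambda(t_0)=-L_U\lambda(t_0)$.

It remains to diagonalize $\rho(t)$ measurably. On each of the finitely many Borel sets where the pattern of equalities among the $\lambda_i(t)$ is fixed, the spectral projections of $\rho(t)$ are continuous, by Lagrange interpolation. Apply Gram--Schmidt to their columns in order of decreasing eigenvalue, discard zero vectors, and adjust the last phase to obtain determinant one. All these operations are Borel measurable.
\end{proof}

\subsection{Lift}

Let $\lambda$, $U$, and $p$ be as in the theorem, and write $\Lambda=\diag\lambda$. Call a path $W$ in $\SU(n)$ \emph{admissible} if it solves $\dot W=-\iu\sum_j u_jH_jW$ with piecewise constant controls and an arbitrary initial value. For any measurable $W:[0,T]\to\SU(n)$ define the \emph{residual}
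\[
\res(W)=\max_{0\le t\le T}\Big\|\int_0^t\big(\dot\Lambda+L^W(\Lambda)\big)\,ds\Big\| .
\]
Replacing the four unitary factors in $L^W(\Lambda)$ one at a time, and using $\|\Lambda\|\le1$, gives
\begin{equation}\label{eq:lipschitz}
|\res(W)-\res(Z)|\le4\|L\|\int_0^T\|W-Z\|\,dt .
\end{equation}
The first lemma shows that the residual controls the error of a lift. The second, which is the main step, makes the residual small without changing $p$.

\begin{lemma}\label{lem:frame}
Let $W$ be admissible, and let $\rho$ solve~\eqref{eq:B} with the same controls and with $\rho(0)=\Ad_{W(0)}(\Lambda(0))$. Then $\|\rho-\Ad_W(\Lambda)\|_\infty\le e^{T\|L\|}\res(W)$.
\end{lemma}

\begin{proof}
By the product rule, $\sigma=W^*\rho W$ solves $\dot\sigma=-L^W(\sigma)$ with $\sigma(0)=\Lambda(0)$. So $E=\sigma-\Lambda$ satisfies $\dot E=-L^W(E)-(\dot\Lambda+L^W(\Lambda))$, and therefore
\[
\|E(t)\|\le\res(W)+\|L\|\int_0^t\|E(s)\|\,ds .
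\]
Now apply Gr\"onwall's inequality and note that $\|E\|=\|\rho-\Ad_W(\Lambda)\|$.
\end{proof}

\begin{lemma}\label{lem:spin}
Let $D(s)\in\SU(n)$ be the diagonal matrix with entries $e^{\iu(j-(n+1)/2)s}$, $j=1,\dots,n$, and put $Z_N(t)=U(t)D(Nt)$. Then $\Ad_{Z_N}(\Lambda)=p$, and $\res(Z_N)\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
The first claim holds because $D$ commutes with $\Lambda$. For the same reason,
\[
L^{Z_N}(\Lambda)=D(Nt)^*A(t)D(Nt),\qquad\text{where } A=L^U(\Lambda)
\]
is bounded and measurable. Equation~\eqref{eq:R} says that the diagonal of $A$ is $-\dot\lambda$ almost everywhere. Hence $\dot\Lambda+L^{Z_N}(\Lambda)$ has zero diagonal, and its entry in position $(j,l)$, $j\ne l$, is $e^{\iu(l-j)Nt}A_{jl}(t)$. By the Riemann--Lebesgue lemma, the integral of this entry over $[0,t]$ tends to zero. The convergence is uniform in $t$: it is $O(1/N)$ for step functions, and these are dense in $L^1$.
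\end{proof}

The frame $Z_N$ is only measurable. The remaining two lemmas replace it by an admissible one and do not involve the noise. The last lemma is needed only for the uniform estimate~\ref{it:cont}.

\begin{lemma}\label{lem:steer}
Let $O\subseteq\SU(n)$ be open and connected, let $a<b$, and let $Z:[a,b]\to O$ be measurable. Then $Z$ is an $L^1$ limit of admissible paths in $O$ which agree with $Z$ at $a$ and $b$.
\end{lemma}

\begin{proof}
First, $Z$ is an $L^1$ limit of step functions with values in $O$. Indeed, by Lusin's theorem $Z$ is uniformly continuous on a compact set of nearly full measure. On each interval of a fine partition, use a value of $Z$, taken at a point of that set whenever possible.

Constant paths are admissible. By the Chow--Rashevskii theorem for the vector fields $X\mapsto-\iu H_jX$ on $O$, any two points of $O$ are joined by an admissible path in $O$. Rescaling the controls makes its duration as short as we please. Use such paths to bridge the jumps of the step function, and to connect it to $Z(a)$ and $Z(b)$. This alters it on a set of arbitrarily small measure.
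\end{proof}

\begin{lemma}\label{lem:tube}
Suppose that $p$ is continuous. Let $Z:[0,T]\to\SU(n)$ be measurable with $\Ad_Z(\Lambda)=p$ everywhere, and let $\eta>0$. Then $Z$ is an $L^1$ limit of admissible paths $W$ which agree with $Z$ at $0$ and $T$ and satisfy $\|\Ad_W(\Lambda)-p\|_\infty\le2\eta$.
\end{lemma}

\begin{proof}
The function $g(t,X)=\|\Ad_X(\Lambda(t))-p(t)\|$ is uniformly continuous on $[0,T]\times\SU(n)$. The zero set of $g(t,\cdot)$ is a coset of the stabilizer of $\Lambda(t)$, so it is connected.\footnote{The stabilizer in $\mathrm U(n)$ is a product of unitary groups, hence connected. Dividing the first column by the determinant maps it continuously onto the stabilizer in $\SU(n)$.} Let $O_t$ be the connected component of the open set $\{X:g(t,X)<\eta\}$ which contains this zero set. Then $O_t$ is open, and $g(t,\cdot)$ is bounded away from zero on its compact complement. Consequently, for all $s$ in some neighborhood $I_t$ of $t$,
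\[
g(s,\cdot)<2\eta\ \text{ on }O_t,\qquad g(s,\cdot)>0\ \text{ outside }O_t .
\]
Since $g(s,Z(s))=0$, the second inequality gives $Z(I_t)\subseteq O_t$. By compactness we can divide $[0,T]$ into finitely many closed intervals, each contained in some $I_t$. Apply Lemma~\ref{lem:steer} on each of them with $O=O_t$. The resulting paths fit together, because they agree with $Z$ at the division points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}~\ref{it:cont} and~\ref{it:meas}]
By Lemma~\ref{lem:spin}, fix $Z=Z_N$ with $e^{T\|L\|}\res(Z)<\varepsilon/2$. Choose admissible paths $W_q\to Z$ in $L^1$ which agree with $Z$ at $0$ and $T$. If $p$ is continuous, take them from Lemma~\ref{lem:tube} with $\eta=\varepsilon/4$. Otherwise take them from Lemma~\ref{lem:steer} with $O=\SU(n)$. Let $\rho_q$ be the corresponding solutions of~\eqref{eq:B} starting at $p(0)$. By~\eqref{eq:lipschitz} and Lemma~\ref{lem:frame},
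\[
\|\rho_q-\Ad_{W_q}(\Lambda)\|_\infty\le\varepsilon/2
\]
for all large $q$. If $p$ is continuous, then also $\|\Ad_{W_q}(\Lambda)-p\|_\infty\le\varepsilon/2$, which proves~\ref{it:cont}. In either case $\Ad_{W_q}(\Lambda)$ lies on the orbit of $p$ at all times, equals $p$ at $0$ and $T$, and converges to $p$ in measure. This proves~\ref{it:meas} for large $q$.
\end{proof}

\section{Stabilizable Systems}\label{sec:stab}

The system~\eqref{eq:R} is called \emph{stabilizable} if $0\in\conv\derv(\lambda)$ for every $\lambda\in\Delta^{n-1}$.

\begin{theorem}\label{thm:stab}
For any generator $-L$ and any choice of its Lindblad terms, the following are equivalent.
\begin{enumerate}[(i)]
\item\label{it:s1} The system~\eqref{eq:R} is stabilizable.
\item\label{it:s2} The $V_k$ are simultaneously triangularizable.
\item\label{it:s3} The $V_k$ generate a solvable Lie algebra.
\end{enumerate}
\end{theorem}

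In~\cite[Lem.~3.11]{MEDS} a vanishing convex combination is built by induction on the dimension, with a fixed-point argument at each step. We check the dual condition instead. The idea of testing necessity on geometrically decreasing spectra is taken from~\cite[Lem.~3.10]{MEDS}.

\begin{proof}
The set $\conv\derv(\lambda)$ is compact. By the separation theorem and~\eqref{eq:rates}, it contains $0$ if and only if for every $a\in\R^n$ there is $U\in\SU(n)$ with
\begin{equation}\label{eq:dual}
a^\top(-L_U\lambda)=\sum_{i,j}J_{ij}(U)\,\lambda_j\,(a_i-a_j)\ge0 .
\end{equation}

\ref{it:s2} $\Rightarrow$ \ref{it:s1}: By Gram--Schmidt, the $V_k$ are upper triangular in some orthonormal basis $v_1,\dots,v_n$. Given $a$, choose a permutation $\pi$ with $a_{\pi(1)}\ge\dots\ge a_{\pi(n)}$, and place $v_l$ in column $\pi(l)$ of $U$. Then $J_{ij}(U)\neq0$ implies $a_i\ge a_j$, so every term in~\eqref{eq:dual} is non-negative.

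\ref{it:s1} $\Rightarrow$ \ref{it:s2}: For $0<t<1$ take $\lambda_i$ proportional to $t^i$ and $a_i=-1/\lambda_i$. Then~\eqref{eq:dual} provides $U_t$ with $\sum_{i,j}J_{ij}(U_t)(1-t^{j-i})\ge0$. Hence
\[
\frac1t\sum_{i>j}J_{ij}(U_t)\le\sum_{i,j}J_{ij}(U_t)\,t^{j-i}\le\sum_{i,j}J_{ij}(U_t)=\sum_k\|V_k\|^2 .
\]
Any accumulation point $U$ of $U_t$ as $t\to0$ has $J_{ij}(U)=0$ for $i>j$. This means that all $U^*V_kU$ are upper triangular.

\ref{it:s2} $\Leftrightarrow$ \ref{it:s3}: Lie algebras of upper triangular matrices are solvable. Conversely, Lie's theorem~\cite[Ch.~I]{Kna02} states that a solvable Lie algebra of complex matrices is simultaneously triangularizable.
\end{proof}

\section{Asymptotically Coolable Systems}\label{sec:cool}

By a \emph{common left eigenvector} of the $V_k$ we mean a common eigenvector of the $V_k^*$.

\begin{theorem}\label{thm:cool}
For any generator $-L$ and any choice of its Lindblad terms, the following are equivalent.
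\begin{enumerate}[(i)]
\item\label{it:c1} Some common eigenvector of the $V_k$ is not a common left eigenvector.
\item\label{it:c2} For some constant Hermitian $H$, the generator $-(\iu\,\ad_H+L)$ has a pure fixed point which attracts every state.
\item\label{it:c3} From every point of $\Delta^{n-1}$, some solution converges to $e_1$.
\item\label{it:c4} There is $\lambda\in\Delta^{n-1}\setminus\{e_1\}$ with $e_1\in\overline{\reach(\lambda)}$.
\end{enumerate}
In~\ref{it:c3} and~\ref{it:c4} one may use either~\eqref{eq:R} or~\eqref{eq:C}.
\end{theorem}

We prove the theorem through two lemmas. The implication \ref{it:c1} $\Rightarrow$ \ref{it:c2} is due to Ticozzi and Viola~\cite[Thm.~2]{TV09}, whose result is invoked in~\cite{MEDS}. They apply LaSalle's principle to the population outside the target and remove unwanted invariant subspaces iteratively. We use the same Lyapunov function and the usual shift to a dark state~\cite{TV13}, but write $H$ down in one step and check it with an observability Gramian. Chain-like couplings were also used in~\cite{TSW10}, where the dissipator is designed as well.

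\begin{lemma}\label{lem:cool}
Condition~\ref{it:c1} implies~\ref{it:c2}. It also implies~\ref{it:c3} for~\eqref{eq:R}, with one constant control for all initial points.
\end{lemma}

\begin{proof}
Let $\psi$ be a unit vector as in~\ref{it:c1}. Since $\Gamma_{V+z\id}=\Gamma_V+\frac12\ad_{zV^*-\bar zV}$, adding scalars to the $V_k$ can be absorbed into $H_0$. So we may assume $V_k\psi=0$ for all $k$. After renumbering, $\varphi=V_1^*\psi$ is non-zero. It is orthogonal to $\psi$, because $V_1\psi=0$.

For~\ref{it:c3}, extend $w_1=\psi$ to an orthonormal basis with $|\langle\varphi|w_j\rangle|^2=\gamma$ for all $j\ge2$, where $\gamma=\|\varphi\|^2/(n-1)$. Then $J_{j1}=0$ and $J_{1j}\ge\gamma$ for $j\ge2$. By~\eqref{eq:rates} we get $\dot\lambda_1\ge\gamma(1-\lambda_1)$, so $\lambda(t)\to e_1$.

For~\ref{it:c2}, use orthonormal coordinates in which $\psi=e_1$ and $\varphi=\|\varphi\|e_2$. The first row and column of $\sum_kV_k^*V_k$ vanish. The entries of a Hermitian matrix above the diagonal are arbitrary, so we can choose $H$ such that
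\[
K=\iu(H+H_0)+\tfrac12\sum_kV_k^*V_k
\]
has zero first row and column, and such that for $2\le j<l\le n$ the entry $K_{jl}$ is $1$ if $l=j+1$ and $0$ otherwise. The evolution is
\[
\dot\rho=-K\rho-\rho K^*+\sum_kV_k\rho V_k^* .
\]
It fixes $|e_1\rangle\langle e_1|$ and satisfies $\dot\rho_{11}=\sum_k\langle\psi|V_k\rho V_k^*|\psi\rangle\ge\|\varphi\|^2\rho_{22}$. As $V_k\rho V_k^*\ge0$, variation of constants gives $\rho(t+s)\ge e^{-sK}\rho(t)e^{-sK^*}$ for $s\ge0$. Therefore
\begin{equation}\label{eq:gram}
\rho_{11}(t+1)-\rho_{11}(t)\ge\|\varphi\|^2\tr(G\rho(t)),\qquad
G=\int_0^1e^{-sK^*}|e_2\rangle\langle e_2|e^{-sK}\,ds .
\end{equation}

We claim that $\ker G=\C e_1$. Clearly $Ge_1=0$. If $Gx=0$, then $y(s)=e^{-sK}x$ has $y_2\equiv0$ on $[0,1]$. The equations
\[
\dot y_j=-y_{j+1}-\sum_{l=2}^jK_{jl}\,y_l\qquad(2\le j<n)
\]
then give $y_3\equiv0,\dots,y_n\equiv0$ in turn, which proves the claim.

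Hence $G\ge c(\id-|e_1\rangle\langle e_1|)$ for some $c>0$, and so $\tr(G\rho)\ge c(1-\rho_{11})$. The left side of the inequality in~\eqref{eq:gram} tends to zero, since $\rho_{11}$ is non-decreasing and bounded. Thus $\rho_{11}\to1$, and $\|\rho-|e_1\rangle\langle e_1|\|^2\le2(1-\rho_{11})\to0$.
\end{proof}

For the converse we follow~\cite[Lem.~4.5 and Cor.~4.6]{MEDS} in comparing the flows into and out of the first level, and in splitting off the span of the common eigenvectors. The computation becomes short if one estimates the difference of the flows in place of their ratio. Put
\[
f_{\mathsf{in}}(U)=\sum_{j\ge2}J_{1j}(U),\qquad f_{\mathsf{out}}(U)=\sum_{j\ge2}J_{j1}(U).
\]

\begin{lemma}\label{lem:flow}
If~\ref{it:c1} fails, there is $R>0$ such that $f_{\mathsf{in}}(U)\le Rf_{\mathsf{out}}(U)$ for all $U\in\SU(n)$.
\end{lemma}

\begin{proof}
Let $S$ be the span of the common eigenvectors of the $V_k$, and let $Q$ be the orthogonal projection onto $S^\perp$. By assumption these vectors are also eigenvectors of every $V_k^*$. Hence $Q$ commutes with every $V_k$, and the Hermitian matrix $M=\sum_k[V_k,V_k^*]$ vanishes on $S$.

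For a unit vector $v$, the minimum of $\sum_k\|(V_k-z_k)v\|^2$ over $z\in\C^r$ is $\sum_k(\|V_kv\|^2-|\langle v|V_k|v\rangle|^2)$. This is continuous in $v$ and vanishes only at common eigenvectors, none of which lies in $S^\perp$. By compactness there is $\kappa>0$ with
\[
\sum_k\|(V_k-z_k)v\|^2\ge\kappa\|v\|^2\qquad(v\in S^\perp,\ z\in\C^r).
\]
Taking $w=Ue_1$ and $z_k=\langle w|V_k|w\rangle$, we obtain
\begin{align*}
f_{\mathsf{out}}(U)&=\sum_k\|(V_k-z_k)w\|^2\ge\sum_k\|(V_k-z_k)Qw\|^2\ge\kappa\|Qw\|^2,\\
f_{\mathsf{in}}(U)-f_{\mathsf{out}}(U)&=\langle w|M|w\rangle\le\|M\|\,\|Qw\|^2 .
\end{align*}
So we can take $R=1+\|M\|/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cool}]
By Lemma~\ref{lem:cool}, \ref{it:c1} implies~\ref{it:c2} and~\ref{it:c3}. Clearly~\ref{it:c3} implies~\ref{it:c4}. Condition~\ref{it:c2} also implies~\ref{it:c4}: apply Theorem~\ref{thm:equiv}~\ref{it:proj} to the trajectory starting at $\id/n$.

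Every solution of~\eqref{eq:R} solves~\eqref{eq:C}, so it remains to show that if~\ref{it:c1} fails, then~\ref{it:c4} fails for~\eqref{eq:C}. In that case~\eqref{eq:rates} and Lemma~\ref{lem:flow} give
\[
(-L_U\lambda)_1\le(1-\lambda_1)f_{\mathsf{in}}(U)-\lambda_1f_{\mathsf{out}}(U)\le\big(R-(R+1)\lambda_1\big)f_{\mathsf{out}}(U).
\]
Along any solution of~\eqref{eq:C} we thus have $\dot\lambda_1\le0$ at almost every time at which $\lambda_1\ge R/(R+1)$. It follows that $\lambda_1(t)\le\max\{\lambda_1(0),R/(R+1)\}$ for all $t\ge0$. This bound is smaller than $1$ unless $\lambda(0)=e_1$.
\end{proof}

\section{Conclusions}

For finite-dimensional Lindblad systems with fast and full unitary control, the three theorems come down to the following facts.
\begin{enumerate}[(1)]
\item \emph{Equivalence:} At almost every time, any ordered eigenbasis is a valid reduced control. In the other direction, rotating the phases of the eigenvectors averages away everything that the reduced system ignores. The approximation can be made uniform exactly when the lifted path is continuous.
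\item \emph{Stabilizability:} A triangularizing basis can be ordered so that a given linear functional does not decrease.
\item \emph{Coolability:} A common eigenvector which is not a common left eigenvector can be fed from all other levels along a single chain. Without one, the inflow to a level is at most a constant times its outflow.
\end{enumerate}
Our lift uses large, rapidly varying controls and is only approximate. For regular paths, and when the control Hamiltonians span $\iu\,\mathfrak{su}(n)$, the exact compensating Hamiltonian of~\cite{RBR16,MDES} remains the natural tool for designing pulses.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Ingredients of the earlier proofs and of the proofs given here.}\label{tab}
\smallskip
\begin{tabular}{p{0.17\textwidth}p{0.40\textwidth}p{0.33\textwidth}}
\hline\hline
Step & Earlier proof & This paper\\
\hline
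Projection & Differentiable diagonalization through collisions \cite{Diag,MDES} & Derivative at a minimum\\
Lift & Analytic case, singular compensation, cut-off at collisions, approximation \cite{MDES} & Phase rotation and Riemann--Lebesgue, then short pulses\\
Stabilizability & Induction with a fixed-point argument \cite{MEDS} & The sign of the terms in \eqref{eq:dual}\\
Cooling & LaSalle's principle and iterative design \cite{TV09} & One explicit Hamiltonian\\
Flow bound & Estimate of a quotient of sums \cite{MEDS} & Same splitting, applied to a difference\\
\hline\hline
\end{tabular}
\end{table}

\end{document}
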